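\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\def\bP{\mathbb{P}}
\def\cB{\mathcal{B}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cI{\mathcal{I}}

\begin{document}

\title{A Short Proof of the Rate of Polarization for Three-Level Decoding of Polar Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study successive cancellation decoding of polar codes when only the sign of each message is kept. Inan and Telatar found that the erasure and error probabilities of the good synthetic channels then decay roughly as $2^{-2^{\alpha n}}$, where $\alpha=\frac12\log_2\phi$ and $\phi$ is the golden ratio. We give a short, self-contained proof, in almost sure form, for every symmetric three-output channel that is not an erasure channel. It bounds both probabilities by a maximum and a minimum, each of which obeys a scalar recursive inequality. We also find the decay on the useless channels. This shows that the original statement about error probabilities needs an upper bound on one of its tolerance parameters, and we prove it for exactly the range in which it holds. Finally, we obtain weak polarization of symmetric $D$-level quantizers with almost sure convergence.
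\end{abstract}

\section{Introduction}

Ar{\i}kan's polar transform \cite{Arikan} turns two uses of a Binary-input Memoryless Symmetric (BMS) channel $W$ into a worse channel $W^-$ and a better channel $W^+$. After $n$ rounds there are $N=2^n$ synthetic channels, and for large $n$ almost all of them are nearly perfect or nearly useless. The error probabilities of the nearly perfect ones are roughly $2^{-\sqrt N}$ \cite{ArikanTelatar}.

The successive cancellation decoder works with log-likelihood ratios. If the all-zero word is sent and $L,L'$ are independent copies of a message, the messages at the next level are distributed as
\begin{equation}\label{eq:llr}
L^-=L\boxplus L',\qquad L^+=L+L',
\end{equation}
where $a\boxplus b\triangleq\ln\frac{e^{a+b}+1}{e^a+e^b}$. An implementation has to round these numbers. Hassani and Urbanke \cite{HassaniUrbanke} showed that polarization survives even if each message is replaced by its sign. Below a threshold rate, they obtained block error probability $o(2^{-N^\beta})$ for all $\beta<\frac12\log_2\frac32$. See \cite{Neu} for the design of such decoders, and \cite{MinSum} for the related min-sum decoder.

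Inan and Telatar \cite[Theorem 1]{InanTelatar} identified the exact exponent as $\frac12\log_2\phi$, with $\phi=\frac{1+\sqrt5}{2}$. Theirs is the only earlier proof known to us. It finds an invariant region for the message distribution, bounds the boundary of this region, and derives a preliminary decay rate by the method of \cite{ArikanTelatar}. With the help of auxiliary processes, it then shows that the ratio of the logarithms of the error and erasure probabilities approaches $\phi$. A second application of \cite{ArikanTelatar} completes the argument.

Our observation is that the two probabilities never have to be compared with each other. Let $z$ be the erasure probability and $m$ the error probability. On a good channel, a $+$ step takes $u=\max\{z,m^{1/\phi}\}$ to at most $3u^\phi$, and takes $v=\min\{z,m^{1/\phi}\}$ to at least $v^\phi$. Taking logarithms twice and summing gives the exponent. The invariant region, the preliminary rate and the limit of the ratio are not needed.

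The general devices we use are known. Comparing the orbit of a monotone homogeneous map with multiples of an eigenvector is standard in nonlinear Perron--Frobenius theory (e.g., \cite{Gaubert}). Absorbing a constant factor into the exponent, in place of the bootstrapping of \cite{ArikanTelatar}, is the idea of Tal \cite{Tal}. Proving polarization from second moments, without martingale convergence, follows Alsan and Telatar \cite{Alsan}.

This paper contains the following:
\begin{itemize}
\item[(i)] A short proof of \cite[Theorem 1]{InanTelatar}, in almost sure form, for channels other than erasure channels. It consists of Lemmas \ref{lem:polar}--\ref{lem:growth} and the proof of Theorem \ref{thm:rate}. Beyond basic measure theory, it uses only the strong law of large numbers.
\item[(ii)] Two corrections to the printed statement of that theorem. Erasure channels must be excluded, and the claim about error probabilities requires its tolerance $\delta'$ to be less than $1-\log_2\phi$. Both restrictions are shown to be necessary.
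\item[(iii)] A proof of the weak polarization theorem \cite[Theorem 2]{InanTelatar} for symmetric $D$-level quantizers, with almost sure convergence in place of convergence in probability.
\end{itemize}

\section{Notation}

Uppercase letters stand for random variables, script letters for sets and events, and boldface letters for sequences. We write $a\wedge b$ and $a\vee b$ for the minimum and the maximum, and we set $\operatorname{sign}(0)=0$. From now on $\log$ has base $2$. Put
$$
\alpha\triangleq\frac{\log\phi}{2},\qquad \ell(x)\triangleq\log\log\frac1x,\quad 0<x<1.
$$
The function $\ell$ is decreasing, and $\ell(x^\rho)=\ell(x)+\log\rho$ for $\rho>0$. The golden ratio satisfies $1<\phi<2$ and $\phi^2=\phi+1$.

The signs $S_1,S_2,\ldots$ are independent and uniform on $\{+,-\}$, and $\bs S_n\triangleq(S_1,\ldots,S_n)$. Results of \cite{InanTelatar} are numbered as in its arXiv version.

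\section{Quantization Procedures}

The next definition includes all the admissible procedures of \cite{InanTelatar}.

\begin{definition}\label{def:quant}
Let $D=2d+1$. A symmetric $D$-level quantizer is an odd, non-decreasing function $Q:\mathbb R\to\mathbb R$ with at most $D$ values. A quantization procedure applies such a function after each operation in \eqref{eq:llr}. It is static if the function is always the same, and dynamic if the function is chosen according to the distribution being quantized.
\end{definition}

Let $Y$ be the channel output when $0$ is sent. Starting from $Y$, a procedure produces a quantized statistic $Y^{\bs s}$ for each finite sign sequence $\bs s$. Namely, $Y^{\bs s-}$ and $Y^{\bs s+}$ are obtained by applying \eqref{eq:llr} to two independent copies of $Y^{\bs s}$ and quantizing the results.

\section{Three-Quantized Case}

In this section $Q=\operatorname{sign}$, and $W$ is a BMS channel with outputs $\lambda,0,-\lambda$. Let $p,z,m$ be the probabilities that $Y$ is positive, zero and negative. As in \cite{InanTelatar}, the outputs are labeled so that $p\ge m$. The case $m=0$ is the erasure channel. Since $a\boxplus b$ has the sign of $ab$, one step gives the recursion of \cite{HassaniUrbanke}:
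\begin{equation}\label{eq:rec}
\begin{aligned}
p^+&=p^2+2pz, &\qquad p^-&=p^2+m^2,\\
z^+&=z^2+2pm, & z^-&=2z-z^2,\\
m^+&=m^2+2mz, & m^-&=2pm.
\end{aligned}
\end{equation}
Let $(P_n,Z_n,M_n)$ be the parameters of $Y^{\bs S_n}$. We always have $P_n\ge M_n$, because $p^+-m^+=(p-m)(1+z)$ and $p^--m^-=(p-m)^2$.

\subsection{Polarization}

We first reprove polarization \cite[Lemma 4]{HassaniUrbanke}, in a form that will also serve for $D$ levels.

\begin{lemma}\label{lem:polar}
Let $Z_n\in[0,1]$ and $C_n\ge0$ be any functions of $\bs S_n$ such that
$$
Z_{n+1}\ge\begin{cases}2Z_n-Z_n^2,& S_{n+1}=-,\\ Z_n^2+2C_n,& S_{n+1}=+.\end{cases}
$$
Then, almost surely, $C_n\to0$ and $Z_n$ tends to $0$ or $1$.
\end{lemma}

\begin{proof}
With $\Delta_n\triangleq Z_n(1-Z_n)$, the two lower bounds are $Z_n+\Delta_n$ and $(Z_n-\Delta_n)+2C_n$. Squaring and averaging gives
$$
\E{Z_{n+1}^2}\ge\E{Z_n^2}+\E{\Delta_n^2+2C_n^2}.
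$$
Hence $\sum_n(\Delta_n^2+2C_n^2)$ has expectation at most $1$, so $\Delta_n\to0$ and $C_n\to0$ almost surely. Thus $Z_n$ approaches the set $\{0,1\}$. As $Z_{n+1}\ge Z_n^2$, it cannot jump from near $1$ to near $0$, and therefore it converges.
\end{proof}

For \eqref{eq:rec}, take $C_n=P_nM_n\ge M_n^2$. It follows that $(P_n,Z_n,M_n)$ tends almost surely to $(1,0,0)$ or to $(0,1,0)$. Let $\cG$ be the event that the limit is $(1,0,0)$. Then $\gamma\triangleq\bP(\cG)$ is the fraction of perfect channels.

\subsection{Rate of Polarization}

Near each of the two limits, we follow one upper quantity $u$ and one lower quantity $v$. Their values after a step are denoted by $u^\pm$ and $v^\pm$.

\begin{lemma}\label{lem:step}
The recursion \eqref{eq:rec}, with $p\ge m$, has the following properties.
\begin{itemize}
\item[(i)] If $p\ge\frac12$, then $u\triangleq z\vee m^{1/\phi}$ and $v\triangleq z\wedge m^{1/\phi}$ satisfy
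$$
v^\phi\le v^+\le u^+\le3u^\phi,\qquad v\le v^-\le u^-\le2u.
$$
\item[(ii)] If $z\ge\frac12$, then $u\triangleq1-z$ and $v\triangleq m$ satisfy
$$
v\le v^+\le u^+\le2u,\qquad v^2\le v^-\le u^-=u^2.
$$
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $v\le z\le u\le1$, $v^\phi\le m\le u^\phi$ and $1\le2p\le2$. Substituting in \eqref{eq:rec},
\begin{align*}
v^\phi&\le z^+\le3u^\phi, & v&\le z^-\le2u,\\
v^{\phi+1}&\le m^+\le3u^{\phi+1}, & v^\phi&\le m^-\le2u^\phi.
\end{align*}
Raise the second row to the power $1/\phi$ and use $\phi+1=\phi^2$.

(ii) Here $v^+\ge2mz\ge v$ and $u^+\le1-z^2\le2u$, while $v^-=2pm\ge v^2$ and $u^-=(1-z)^2$. The middle inequalities hold because $m^\pm\le1-z^\pm$.
\end{proof}

The choice in (i) can be explained in the coordinates $a=\log\frac1m$, $b=\log\frac1z$. Up to bounded errors, the $+$ step is the monotone homogeneous map
\begin{equation}\label{eq:T}
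T(a,b)\triangleq\bigl(a+(a\wedge b),\ a\wedge2b\bigr),
\end{equation}
and $T(\phi,1)=\phi\cdot(\phi,1)$. The quantities $u$ and $v$ place $(a,b)$ between two multiples of this eigenvector.

The next lemma is a deterministic, two-sided form of the argument in \cite{Tal}.

\begin{lemma}\label{lem:growth}
Let $\rho_n\ge1$ satisfy $\frac1n\sum_{k<n}\log\rho_k\to\theta\in\mathbb R$. Suppose that $u_n\to0$ and that, for all large $n$,
$$
0<v_n\le x_n\le u_n,\quad v_{n+1}\ge v_n^{\rho_n},\quad u_{n+1}\le3u_n^{\rho_n}.
$$
Then $\ell(x_n)/n\to\theta$.
\end{lemma}

\begin{proof}
Since $u_n\to0$, we can write $3=u_n^{-\epsilon_n}$ with $\epsilon_n\to0$. For large $n$, applying $\ell$ gives
\begin{align*}
\ell(u_{n+1})&\ge\ell(u_n)+\log(\rho_n-\epsilon_n),\\
\ell(v_{n+1})&\le\ell(v_n)+\log\rho_n.
\end{align*}
As $\rho_n\ge1$, we have $\log(\rho_n-\epsilon_n)=\log\rho_n-o(1)$. Summing,
\[
\theta n-o(n)\le\ell(u_n)\le\ell(x_n)\le\ell(v_n)\le\theta n+o(n).\qedhere
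\]
\end{proof}

\begin{theorem}\label{thm:rate}
Let $p\ge m>0$. Almost surely,
\begin{equation}\label{eq:main}
\left(\frac{\ell(Z_n)}n,\frac{\ell(M_n)}n\right)\to
\begin{cases}(\alpha,\alpha)&\text{on }\cG,\\ (-\infty,\frac12)&\text{on }\cG^c.\end{cases}
\end{equation}
In particular, let $\delta,\delta'>0$ and
$$
\cI_n\triangleq\left[2^{-2^{n(\log\phi+\delta')/2}},\ 2^{-2^{n(\log\phi-\delta)/2}}\right].
$$
Then
\begin{align}
\lim_{n\to\infty}\bP(Z_n\in\cI_n)&=\gamma,\label{eq:Z}\\
\lim_{n\to\infty}\bP(M_n\in\cI_n)&=\gamma\quad\text{if }\delta'<1-\log\phi.\label{eq:M}
\end{align}
\end{theorem}

\begin{proof}
By \eqref{eq:rec}, $M_n>0$ for all $n$, and $Z_n>0$ from the first $+$ step on. Fix a sign sequence along which the parameters tend to $(1,0,0)$ or $(0,1,0)$ and each sign has limiting frequency $\frac12$. Almost every sequence qualifies, by Lemma \ref{lem:polar} and the strong law of large numbers.

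On $\cG$, Lemma \ref{lem:step}(i) applies for all large $n$. It gives the hypotheses of Lemma \ref{lem:growth}, with $\rho_n=\phi$ if $S_{n+1}=+$ and $\rho_n=1$ otherwise. Thus $\theta=\alpha$. Taking $x_n=Z_n$ and $x_n=M_n^{1/\phi}$ proves the first case of \eqref{eq:main}, since $\ell(M_n)=\ell(M_n^{1/\phi})+\log\phi$.

On $\cG^c$, use Lemma \ref{lem:step}(ii), with $\rho_n=2$ if $S_{n+1}=-$ and $\rho_n=1$ otherwise. Now $\theta=\frac12$, so $\ell(M_n)/n$ and $\ell(1-Z_n)/n$ tend to $\frac12$. Since $\log\frac1z\le2(1-z)$ on $[\frac12,1]$, we also get $\ell(Z_n)\le1-2^{n/2+o(n)}$. This proves the second case.

Finally, $x\in\cI_n$ means $\alpha-\frac\delta2\le\frac{\ell(x)}n\le\alpha+\frac{\delta'}2$, and $\delta'<1-\log\phi$ means $\alpha+\frac{\delta'}2<\frac12$. So the indicators of the events in \eqref{eq:Z} and \eqref{eq:M} converge almost surely to the indicator of $\cG$. Take expectations.
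\end{proof}

\subsection{Range of Validity and Consequences}

In \cite[Theorem 1]{InanTelatar}, the limits \eqref{eq:Z} and \eqref{eq:M} are stated without the conditions $m>0$ and $\delta'<1-\log\phi$. The first is implicit in the proof there, which divides by $M_n$. The second is needed because $M_n$ also tends to zero on the useless channels, and a wide interval $\cI_n$ captures these too. Neither condition can be dropped.

\begin{lemma}\label{lem:sharp}
Let $\delta,\delta'>0$.
\begin{itemize}
\item[(i)] If $p>m=0$, then $\bP(M_n\in\cI_n)=0<\gamma$ for all $n$.
\item[(ii)] If $p\ge m>0$ and $\delta'\ge1-\log\phi$, then
$$
\liminf_{n\to\infty}\bP(M_n\in\cI_n)\ge\frac{1+\gamma}2>\gamma.
$$
\end{itemize}
\end{lemma}

See Appendix \ref{app:sharp} for the proof. The only case left is $z=1$, where $\gamma$ and both probabilities are zero. Hence Theorem \ref{thm:rate} covers every nontrivial case in which the printed statement is true.

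The result of \cite{InanTelatar} is also phrased there in terms of block error probability. Let $P_e(N,R)$ be the least block error probability of the three-level decoder over information sets of size $\lceil RN\rceil$, with ties decided by fair coins.

\begin{corollary}\label{cor:block}
If $p\ge m>0$ and $0<R<\gamma$, then $P_e(N,R)=2^{-N^{\alpha+o(1)}}$.
\end{corollary}

\begin{proof}
A block error occurs exactly when some information bit is decided wrongly by the decoder that is given the true earlier bits. For the bit with index $\bs s$, this has probability $e^{\bs s}=m^{\bs s}+z^{\bs s}/2$. The block error probability therefore lies between the maximum and the sum of $e^{\bs s}$ over the information set.

By Theorem \ref{thm:rate}, $\ell(e^{\bs S_n})/n\to\alpha$ almost surely on $\cG$, while $e^{\bs S_n}\to\frac12$ almost surely on $\cG^c$. Fix $0<\epsilon<\alpha$. The fraction of indices with $e^{\bs s}\le2^{-N^{\alpha-\epsilon}}$ tends to $\gamma>R$, and the fraction with $e^{\bs s}\le2^{-N^{\alpha+\epsilon}}$ tends to $0<R$. So, for large $N$,
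\[
2^{-N^{\alpha+\epsilon}}\le P_e(N,R)\le N2^{-N^{\alpha-\epsilon}}.\qedhere
\]
\end{proof}

The limit of the ratio \cite[Lemma 5]{InanTelatar} is the longest step of the earlier proof. We have not used it, and it can now be deduced from Theorem \ref{thm:rate}; see Appendix \ref{app:ratio}.

\begin{corollary}\label{cor:ratio}
If $p\ge m>0$, then almost surely $\log M_n/\log Z_n$ tends to $\phi$ on $\cG$ and to $\infty$ on $\cG^c$.
\end{corollary}

\section{D-Quantized Case}

Consider any procedure of Definition \ref{def:quant}, and a BMS channel with outputs in $\{0,\pm\lambda_1,\ldots,\pm\lambda_d\}$, where $0<\lambda_1<\cdots<\lambda_d$. Each $Y^{\bs s}$ takes values in a set of the same form. Its levels may depend on $\bs s$, and some may have probability zero. For $Y^{\bs S_n}$, let $Z_n$ be the probability of $0$, and let $P_{i,n}$ and $M_{i,n}$ be the probabilities of the $i$th positive level and of its negative.

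\begin{theorem}\label{thm:D}
For every static or dynamic procedure with symmetric $D$-level quantizers, almost surely $Z_n$ tends to $0$ or $1$ and $P_{i,n}M_{i,n}\to0$ for $i=1,\ldots,d$.
\end{theorem}

\begin{proof}
We start from the same two inequalities as \cite{InanTelatar}. Let $Y,Y'$ be independent copies of a statistic with parameters $z,p_i,m_i$. Then $Y\boxplus Y'$ vanishes when $YY'=0$, and $Y+Y'$ vanishes when $Y=-Y'$. Every odd function fixes $0$, so
$$
z^-\ge2z-z^2,\qquad z^+\ge z^2+2\sum_{i=1}^dp_im_i.
$$
Apply Lemma \ref{lem:polar} with $C_n=\sum_iP_{i,n}M_{i,n}$.
\end{proof}

\appendix

Nothing below is used in the proofs of Theorems \ref{thm:rate} and \ref{thm:D}.

\subsection{Proof of Lemma \ref{lem:sharp}}\label{app:sharp}

By \eqref{eq:rec}, $\E{Z_{n+1}}=\E{Z_n}+\E{P_nM_n}$. By Lemma \ref{lem:polar}, $\E{Z_n}\to1-\gamma$.

(i) Here $M_n=0\notin\cI_n$ for all $n$. Also $\E{Z_n}=z$, so $\gamma=p>0$.

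(ii) Here $1-\gamma\ge z+pm>0$, which gives the strict inequality. Let $J_n$ be the number of minus signs in $\bs S_n$, and put
$$
\cH_n\triangleq\{J_n\le n/2-n^{1/4}\}.
$$
Almost surely on $\cG^c$, Lemma \ref{lem:step}(ii) gives $\ell(M_n)\le J_n+O(1)$, with a constant that depends on the sign sequence. Moreover $\ell(M_n)/n\to\frac12>\alpha$ there. So, for large $n$, the occurrence of $\cH_n$ forces $\alpha\le\ell(M_n)/n\le\frac12$, and hence $M_n\in\cI_n$. Almost surely on $\cG$, we have $M_n\in\cI_n$ for all large $n$. Therefore
$$
\bP(M_n\in\cI_n)\ge\gamma+\bP(\cG^c\cap\cH_n)-o(1).
$$
By the central limit theorem, $\bP(\cB\cap\cH_n)\to\bP(\cB)/2$ whenever $\cB$ depends on finitely many signs. Such events approximate $\cG^c$ up to arbitrarily small probability, so $\bP(\cG^c\cap\cH_n)\to(1-\gamma)/2$. \qed

\subsection{Proof of Corollary \ref{cor:ratio}}\label{app:ratio}

Fix a sign sequence as in the proof of Theorem \ref{thm:rate}. For large $n$, put $A_n\triangleq\log\frac1{M_n}$, $B_n\triangleq\log\frac1{Z_n}$ and $R_n\triangleq A_n/B_n$. On $\cG^c$ we have $A_n\to\infty$ and $B_n\to0$, so $R_n\to\infty$.

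On $\cG$, the pair $(A_{n+1},B_{n+1})$ equals $T(A_n,B_n)+O(1)$ after a $+$ step, with $T$ as in \eqref{eq:T}. It equals $(A_n,B_n)+O(1)$ after a $-$ step. By Theorem \ref{thm:rate}, both coordinates are $2^{\alpha n+o(n)}$. Hence $R_{n+1}=f(R_n)+\eta_n$ or $R_{n+1}=R_n+\eta_n$, respectively, where $|\eta_n|\le2^{-\alpha n+o(n)}$ and
$$
f(r)\triangleq\begin{cases}2,&0<r\le1,\\ 1+1/r,&1\le r\le2,\\ (r+1)/2,&r\ge2.\end{cases}
$$
On $[1,2]$ we have $|f(r)-\phi|=|r-\phi|/(r\phi)\le|r-\phi|/\phi$. This bound extends to all $r>0$, since the slopes of the outer pieces are $0$ and $\frac12<\frac1\phi$. If $K_n$ is the number of plus signs in $\bs S_n$, it follows for large $k$ and $n\ge k$ that
$$
|R_n-\phi|\le\phi^{-(K_n-K_k)}|R_k-\phi|+\sum_{j\ge k}|\eta_j|.
$$
Let $n\to\infty$ and then $k\to\infty$. \qed

\end{document}
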